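# Approximation Rate of Müntz Rational Functions for Arbitrary Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Quotients of linear combinations of powers $x^\lambda$ are dense in $C[0,1]$ for every infinite set of nonnegative exponents, but sharp rates have been known only for special sets. In 1979, Newman asked whether $n$ arbitrary exponents always achieve the Jackson rate $C\,\omega(f,1/n)$. We prove that they do, with an absolute constant. We view such a quotient as an attention head whose keys are prescribed. We combine a softmax representation, finite-rank expansions of the coupling between input and key, and classical approximation of the values. The resulting denominator is independent of the target, and the numerator depends linearly on it. The rate is optimal for every set of exponents. For some sets it cannot be improved even for $f(x)=x$.

## 1 Introduction

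The Müntz theorem shows that linear approximation by powers $x^\lambda$ is sensitive to the exponents. If they grow too quickly, the span is not dense in $C[0,1]$. Allowing one division removes this obstruction: Somorjai [14] and Bak and Newman [2] proved that quotients of such combinations are always dense.

Density gives no rate. For ordinary polynomials, Jackson's theorem bounds the error with $n$ monomials by $C\,\omega(f,1/n)$, where $\omega$ is the modulus of continuity. Newman [11] asked whether quotients always do as well.

> **Newman's problem.** Given distinct exponents $\lambda_1,\dots,\lambda_n$ and $f\in C[0,1]$, is there always a quotient $R=\sum_j u_jx^{\lambda_j}\big/\sum_j v_jx^{\lambda_j}$ with $\|f-R\|_\infty\le C\,\omega(f,1/n)$?

To our knowledge, this question has remained open. The difficulty is that the exponents may be widely spaced, nearly coincident, or both at different scales.

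Our approach has parallels with the work of Jiang and Li [8] on Jackson-type rates for the Transformer. They represent a target through a softmax average, truncate the pairwise coupling to finite rank, and approximate the remaining element-wise functions by existing results. When the $v_j$ are positive, the quotient above is a softmax attention head with query $\log x$ and keys $\lambda_j$. Our proof has three analogous steps, in a situation in which the keys cannot be chosen.

Our contributions are the following.

1. We answer Newman's question affirmatively, with a constant independent of $n$, $f$ and the exponents. The approximation is linear in $f$, so it also gives a rate in several variables.
2. We determine the limits of this result. The rate is optimal for every exponent set, higher smoothness gives no uniform improvement, and denominators with signed coefficients are sometimes necessary.

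## 2 Related work

We begin with rates for Müntz rational functions. Bak [1] obtained the Jackson rate under the gap condition $\lambda_j-\lambda_{j-1}\ge j$. Other classes of exponents were studied by Zhou [16] and by von Golitschek and Leviatan [6], and estimates in $L^p$ by Xiao and Zhou [15]. Our theorem requires no condition on the exponents. Newman's companion question about products of Müntz polynomials has a negative answer, due to Borwein and Erdélyi [3].

Several ingredients of our proof are classical. Letting different powers dominate a denominator on different intervals is the idea behind [14, 1]. Approximating first by a polynomial and then replacing each monomial is the standard route to linear Müntz–Jackson theorems [10, 5]. The convolutions of exponentials that we use as denominators occur in the generalized Bernstein polynomials of Hirschman and Widder [7]. We also use exponential tilting and a discrete form of F. Riesz's rising sun argument.

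For attention models, Jiang and Li [8] use a similar separation into a softmax representation, a low-rank coupling component and an element-wise component. We do not rely on their theorems. They truncate the logit kernel in its singular functions. Here the available functions are prescribed, so we truncate the exponentiated kernel by interpolation. Softmax partitions of unity also appear in the Transformer constructions of Shi and Liao [13], where the model parameters can be chosen freely.

## 3 Müntz quotients as an approximation problem

**Jackson-type Rates.** For $f\in C[0,1]$, let
$$\omega(f,h)=\sup_{|x-x'|\le h}|f(x)-f(x')|.$$
We write $\|\cdot\|$ for the supremum norm and $\operatorname{Lip}(f)$ for the Lipschitz constant. The letter $C$ denotes an absolute constant that may change between occurrences.

The piecewise linear interpolant of $f$ at the points $j/n$ is within $\omega(f,1/n)$ of $f$. Its Lipschitz constant is at most $n\,\omega(f,1/n)$, and it depends linearly on $f$. It therefore suffices to obtain error $C\operatorname{Lip}(f)/n$ for Lipschitz targets.

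**The Müntz Hypothesis Space.** Let $\Lambda$ be a set of $n$ distinct real numbers. Define
$$\mathcal M(\Lambda)=\operatorname{span}\{x^\lambda:\lambda\in\Lambda\},$$
$$\mathcal R(\Lambda)=\{P/Q:\ P,Q\in\mathcal M(\Lambda),\ Q>0\text{ on }(0,1],\ P/Q\text{ bounded on }(0,1]\}.$$
A nonzero quotient is asymptotic to a multiple of a single power as $x\to0$. Hence every member of $\mathcal R(\Lambda)$ extends continuously to $[0,1]$.

**Formulation as Attention.** We work with $s=-\log x\in[0,\infty)$ and the space
$$\mathcal E(\Lambda)=\operatorname{span}\{e^{-\lambda s}:\lambda\in\Lambda\}.$$
We call $e^{-\lambda s}$ the coupling kernel. If $Q_\alpha=e^{\rho_\alpha}$ and $Q_\alpha p_\alpha$ belong to $\mathcal E(\Lambda)$, then
$$\frac{\sum_\alpha Q_\alpha(s)p_\alpha(s)}{\sum_\alpha Q_\alpha(s)}=\sum_\alpha\operatorname{softmax}(\rho(s))_\alpha\;p_\alpha(s)\tag{1}$$
is a quotient of two elements of $\mathcal E(\Lambda)$. Each index $\alpha$ will represent a group of exponents. The group supplies both a logit $\rho_\alpha$ and a value function $p_\alpha$.

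## 4 Approximation results

Widely separated exponents make the softmax in (1) switch quickly. Nearby exponents cannot do this, but they provide accurate value functions. We show that every exponent set offers enough of these two effects together. The main result is Theorem 4.5, and all proofs for this section are in Appendix A.

### 4.1 Jackson-type approximation rate

**Softmax Representation.** The first statement combines local approximants, whose errors may grow exponentially away from their own intervals.

**Proposition 4.1.** *Let $0=b_0<b_1<\dots<b_q$. Put $I_\alpha=[b_{\alpha-1},b_\alpha]$ for $\alpha\le q$ and $I_{q+1}=[b_q,\infty)$. Suppose that $D_1\ge\dots\ge D_{q+1}>0$ and $\mu_1,\dots,\mu_{q+1}\in\mathbb R$ satisfy*
$$|I_\alpha|\ge\frac1{4D_\alpha},\qquad \mu_\alpha-\mu_{\alpha+1}\ge5D_\alpha\qquad(\alpha\le q).$$
*Let $Q_\alpha(s)=e^{-\mu_\alpha s}$ for $\alpha\le q$. Let $Q_{q+1}>0$ be such that $e^{\mu_{q+1}s}Q_{q+1}(s)$ is nondecreasing on $[0,\infty)$. Then there are constants $c_\alpha>0$ with the following property. Whenever*
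$$|g(s)-p_\alpha(s)|\le\eta\,e^{5D_\alpha\operatorname{dist}(s,I_\alpha)}\qquad(s\ge0,\ 1\le\alpha\le q+1),\tag{2}$$
*we have*
$$\sup_{s\ge0}\left|g(s)-\frac{\sum_\alpha c_\alpha Q_\alpha(s)p_\alpha(s)}{\sum_\alpha c_\alpha Q_\alpha(s)}\right|\le16\eta.$$

**Coupling Component.** We need two finite-rank expansions. The first shows that $m$ exponents in a window of width $D$ reproduce all frequencies up to $D$ on an interval of length proportional to $m/D$. Their positions inside the window do not matter. Let $\mathcal B_D$ be the space of bounded continuous real functions on $\mathbb R$ whose Fourier transform is supported in $[-D,D]$.

**Proposition 4.2.** *Let $\Gamma$ be a set of $m$ reals with diameter at most $D$. Let $\mu\in\Gamma$, and let $I$ be an interval of length $m/(4D)$. There is a linear map $\Pi:\mathcal B_D\to\mathcal E(\Gamma-\mu)$ such that*
$$|G(s)-\Pi G(s)|\le\frac{\|G'\|}{D}\,e^{5D\operatorname{dist}(s,I)}\qquad(G\in\mathcal B_D,\ s\in\mathbb R).$$

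The growth outside $I$ must be suppressed by other groups of exponents. If all exponents are clustered, there are no such groups. We then need an expansion that is accurate on an entire half-line.

For distinct reals $a_0,\dots,a_N$, let $w\in\mathcal E(\{a_j\})$ be the function with Laplace transform
$$\widehat w(z)=\prod_{j=0}^N\frac1{z+a_j}.\tag{3}$$
It is positive for $s>0$. Dividing by $w$ gives the required expansion.

**Proposition 4.3.** *Let $N\ge60000$ and $M=\lfloor N/60\rfloor$. Suppose that $0=a_0<a_1<\dots<a_N$ and $a_j\le j$ for all $j$. There are $\psi_0,\dots,\psi_M\in\mathcal E(\{a_j\})$ and real functions $\phi_0,\dots,\phi_M$ such that*
$$\left|e^{-ts}-\sum_{k=0}^M\phi_k(t)\frac{\psi_k(s)}{w(s)}\right|\le N^2\left(\frac{\ell}{M}\right)^{\ell}$$
*for all $s\ge2000$ and all $t=120\ell$ with $\ell$ a positive integer.*

**Element-wise Component.** A Lipschitz function can be approximated by a band-limited function or by a polynomial. Applying the two expansions to these approximants gives the following.

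**Proposition 4.4.**

*(i) In the setting of Proposition 4.2, every bounded Lipschitz $g:\mathbb R\to\mathbb R$ has an approximant $p\in\mathcal E(\Gamma-\mu)$, linear in $g$, with*
$$|g(s)-p(s)|\le C\,\frac{\operatorname{Lip}(g)}{D}\,e^{5D\operatorname{dist}(s,I)}\qquad(s\in\mathbb R).$$

*(ii) Let $\Gamma$ be a set of $m$ reals with diameter at most $m/1920$, and let $\mu=\max\Gamma$. There is $Q\in\mathcal E(\Gamma)$ such that $e^{\mu s}Q(s)$ is positive and nondecreasing on $[0,\infty)$, and the following holds. For every Lipschitz $h:[0,1]\to\mathbb R$, some $P\in\mathcal E(\Gamma)$, linear in $h$, satisfies*
$$\left|h(e^{-s/2})-\frac{P(s)}{Q(s)}\right|\le C\,\frac{\operatorname{Lip}(h)}{m}\qquad(s\ge0).$$

**Approximation Rates.** These components give the answer to Newman's problem.

**Theorem 4.5 (Jackson-type rate for Müntz rational functions).** *There is an absolute constant $C_0$ with the following property. For every set $\Lambda$ of $n\ge1$ distinct reals, there are $Q\in\mathcal M(\Lambda)$, positive on $(0,1]$, and a linear map $T:C[0,1]\to\mathcal M(\Lambda)$ such that*
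$$\left\|f-\frac{Tf}{Q}\right\|\le C_0\,\omega\!\left(f,\frac1n\right)\qquad\text{for all }f\in C[0,1].$$

The proof splits the exponents into thirds. If the middle third is clustered, Proposition 4.4(ii) finishes the construction. Otherwise, the middle third provides a wide gap between the other two. The top third then handles an initial interval in $s$, and we repeat the argument with the bottom third.

Each repetition divides the number of exponents by three. This loss is affordable because the slope of $f(e^{-s})$ decays exponentially for Lipschitz $f$. The resulting value of $C_0$ is very large, and we have not tried to optimize it.

Linearity also gives a multivariate rate. Let $\omega_i$ denote the modulus of continuity in the $i$-th variable.

**Corollary 4.6.** *Let $|\Lambda_i|=n_i$ for $1\le i\le d$. Every $f\in C([0,1]^d)$ can be approximated by a quotient of linear combinations of the monomials $x_1^{\lambda_1}\cdots x_d^{\lambda_d}$, $\lambda_i\in\Lambda_i$, with uniform error at most*
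$$C_0(1+2C_0)^{d-1}\sum_{i=1}^d\omega_i(f,1/n_i).$$

## 5 Demonstrations

Two examples show the extreme cases of the construction in Appendix A.5.

**Separated Exponents.** Suppose consecutive exponents differ by at least one. The recursion then ends with a single exponent, and the denominator has nonnegative coefficients. An example is $\lambda_j=j^{3/2}$, which violates the gap condition of [1]. Since $\sum_j1/\lambda_j<\infty$, the linear span is not dense even after constants are added. The quotients nevertheless attain the full Jackson rate.

**Bounded Exponents.** Suppose all exponents lie in a fixed bounded interval, as for $\lambda_j=2^{-j}$. For large $n$ the recursion stops at once, and the whole approximation comes from Proposition 4.3. As the $a_j$ coalesce at zero, $w(s)$ tends to $s^N/N!$. The approximants then become polynomials in $1/s$, which explains their good behavior on a half-line.

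## 6 Comparison with polynomials and softmax attention

We now compare $\mathcal R(\Lambda)$ with ordinary polynomials and with attention heads having positive weights. The proofs are in Appendix B.

### 6.1 Smoothness Structure

Polynomials have worst-case error of order $1/n$ on the Lipschitz class, and they converge faster on smoother targets. Only the first property extends to all exponent sets.

**Proposition 6.1.**

*(i) For every $\Lambda$ with $|\Lambda|=n$, there is a $1$-Lipschitz $f$ whose distance from $\mathcal R(\Lambda)$ is at least $1/(2n+2)$.*

*(ii) For every $n$, there is $\Lambda$ with $|\Lambda|=n$ such that the distance of $f(x)=x$ from $\mathcal R(\Lambda)$ is at least $1/(40n)$.*

Thus the worst-case error on the Lipschitz class is $\Theta(1/n)$, uniformly over all exponent sets. Moreover, $\omega$ cannot be replaced in Theorem 4.5 by a modulus of higher order.

### 6.2 Sign Structure

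The denominator of an ordinary attention head has nonnegative coefficients. The function $w$ in (3) is positive, but its coefficients alternate in sign. Such cancellation cannot be avoided.

**Proposition 6.2.** *For every $n$, there is $\Lambda$ with $|\Lambda|=n$ such that $\|x-P/Q\|\ge1/5$ for every $P/Q\in\mathcal R(\Lambda)$ in which $Q$ has nonnegative coefficients.*

## 7 Conclusion

Any $n$ distinct powers achieve the Jackson rate once a single division is allowed. This settles Newman's problem, and the order of the bound is sharp for every exponent set. The proof uses separated exponents for softmax selection and nearby exponents for finite-rank expansion of the coupling kernel. It remains to find a reasonable value of the constant, and to characterize the exponent sets that give faster rates for smoother targets.

## Appendix A. Proof of Theorems

We use the following classical facts; see [4, 9] for (F1)–(F4).

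- **(F1) Bernstein's inequality.** If $G\in\mathcal B_D$, then $G'\in\mathcal B_D$ and $\|G'\|\le D\|G\|$.
- **(F2) Jackson's theorem.** For $d\ge1$, there is a linear map $J_d$ from $C[-1,1]$ to polynomials of degree at most $d$ with $\|h-J_dh\|\le C\operatorname{Lip}(h)/d$.
- **(F3) V. Markov's coefficient bound.** If a polynomial of degree at most $d$ is bounded by $1$ on $[-1,1]$, its $k$-th coefficient has modulus at most $d^k/k!$.
- **(F4) Hermite–Genocchi formula.** The function in (3) satisfies, for all real $s$,
$$w(s)=\frac{s^N}{N!}\,\mathbb E\exp\Big(-s\sum_{j=0}^N\theta_ja_j\Big),$$
where $\theta$ is uniform on the probability simplex. In particular, $w^{(j)}(0)=0$ for $j<N$ and $w^{(N)}(0)=1$. On $[0,\infty)$, $w$ is the convolution of the functions $e^{-a_js}\mathbf 1_{s\ge0}$.
- **(F5)** Convolutions of log-concave functions are log-concave [12].

### A.1 Proof of Proposition 4.1

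Choose the $c_\alpha$ successively so that the functions $\rho_\alpha=\log(c_\alpha Q_\alpha)$ satisfy $\rho_\alpha(b_\alpha)=\rho_{\alpha+1}(b_\alpha)$. For $j\le q$, the difference $\rho_{j+1}-\rho_j$ increases at rate at least $5D_j$. Hence
$$\rho_{j+1}(s)-\rho_j(s)\ge5D_j(s-b_j)\quad(s\ge b_j),$$
$$\rho_j(s)-\rho_{j+1}(s)\ge5D_j(b_j-s)\quad(s\le b_j).$$

Fix $s\in I_\beta$. We claim that for every $\alpha$,
$$\rho_\beta(s)-\rho_\alpha(s)\ge5D_\alpha\operatorname{dist}(s,I_\alpha)+|\alpha-\beta|-2.\tag{4}$$
This is clear for $\alpha=\beta$.

For $\alpha<\beta$, sum the first inequality over $\alpha\le j<\beta$. All terms are nonnegative, and $j=\alpha$ contributes $5D_\alpha\operatorname{dist}(s,I_\alpha)$. Each $j$ with $\alpha<j\le\beta-2$ contributes at least $5D_j|I_{j+1}|\ge1$.

For $\alpha>\beta$, sum the second inequality over $\beta\le j<\alpha$. The term $j=\alpha-1$ contributes at least $5D_\alpha\operatorname{dist}(s,I_\alpha)$. Each $j$ with $\beta<j<\alpha-1$ contributes at least $5D_j|I_j|\ge1$. This proves (4).

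The softmax weight of $\alpha$ is at most $e^{\rho_\alpha-\rho_\beta}$. By (2) and (4), the error at $s$ is at most
$$\eta\sum_\alpha e^{2-|\alpha-\beta|}\le\eta\,e^2\,\frac{e+1}{e-1}\le16\eta.\qquad\square$$

### A.2 Proof of Proposition 4.2

Let $c$ be the midpoint of $I$, and let
$$L=\prod_{\lambda\in\Gamma}\Big(\frac{d}{ds}+\lambda-\mu\Big).$$
The kernel of $L$ is $\mathcal E(\Gamma-\mu)$. Define $\Pi G$ as the element of this kernel whose derivatives of orders $0,\dots,m-1$ agree with those of $G$ at $c$.

One factor of $L$ is $d/ds$. By (F1), each of the others has norm at most $2D$ on $\mathcal B_D$. Thus $\|LG\|\le(2D)^{m-1}\|G'\|$.

Let $w$ be the function (3) for the exponents $\Gamma-\mu$. Variation of constants gives
$$G(s)-\Pi G(s)=\int_c^s w(s-r)\,LG(r)\,dr.$$
By (F4), $|w(r)|\le|r|^{m-1}e^{D|r|}/(m-1)!$. Putting $v=D|s-c|$ and using $(4v)^m/m!\le e^{4v}$, we obtain
$$|G(s)-\Pi G(s)|\le\frac{\|G'\|}{2D}\,\frac{(2v)^m}{m!}\,e^v\le\frac{\|G'\|}{2D}\,2^{-m}e^{5v}.$$
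The result follows from $v\le m/8+D\operatorname{dist}(s,I)$ and $e^{5/8}<2$. $\square$

### A.3 Proof of Proposition 4.3

**Step 1: the expansion.** The Laplace transform of $e^{-ts}w(s)$ is $\widehat w(z)R_t(z)$, where
$$R_t(z)=\prod_{j=0}^N\frac{z+a_j}{z+t+a_j}.$$
Since $a_j\ge0$, we have $|R_t(z)|\le1$ whenever $\operatorname{Re}z\ge-t/2$.

Let $L_0,\dots,L_M$ be the Lagrange basis polynomials for the nodes $0,60,\dots,60M$. Set
$$\phi_k(t)=R_t(60k),\qquad\psi_k=L_k(d/ds)\,w,\qquad p_t=\sum_k\phi_k(t)L_k.$$
Then $\psi_k\in\mathcal E(\{a_j\})$. Since $w$ vanishes to order $N\ge M$ at zero, the transform of $\psi_k$ is $L_k\widehat w$. Therefore the error
$$E_t(s)=e^{-ts}w(s)-\sum_k\phi_k(t)\psi_k(s)$$
has transform $\widehat w\,(R_t-p_t)$ on $\operatorname{Re}z>0$.

**Step 2: the interpolation error.** Define
$$\Omega(z)=\prod_{j=1}^M\Big(1-\frac z{60j}\Big).$$
The rational function $(R_t-p_t)/(z\Omega)$ is analytic on $\operatorname{Re}z\ge-t/2$ and is $O(1/|z|)$ at infinity. We apply Cauchy's formula in this half-plane. The contribution of $p_t$ to the boundary integral vanishes, as one sees by closing the contour to the left. Thus, for $\operatorname{Re}z\ge0$,
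$$|R_t(z)-p_t(z)|\le\frac{|z\Omega(z)|}{2\pi}\int_{\operatorname{Re}\zeta=-t/2}\frac{|d\zeta|}{|\zeta|\,|\Omega(\zeta)|\,|\zeta-z|}.$$

On the line of integration,
$$|\Omega(\zeta)|\ge\prod_{j=1}^M\Big(1+\frac\ell j\Big)=\binom{M+\ell}{\ell}\ge\Big(\frac M\ell\Big)^\ell.$$
The integrals of $|\zeta|^{-2}$ and $|\zeta-z|^{-2}$ along this line are each at most $2\pi/t$. The Cauchy–Schwarz inequality gives
$$|R_t(z)-p_t(z)|\le\frac{|z\Omega(z)|}{t}\Big(\frac\ell M\Big)^\ell\qquad(\operatorname{Re}z\ge0).\tag{5}$$

**Step 3: the line of inversion.** Fix $s\ge2000$ and put $\xi=w'(s)/w(s)$. Since $a_0=0$, the function $w'$ is the convolution of the other $N$ exponentials, so $\xi>0$. By (F4), $w(r)/r^N$ is nonincreasing for $r>0$. Hence
$$0<\xi\le N/s\le N/2000.\tag{6}$$

By (F5), the probability density $w(r)e^{-\xi r}/\widehat w(\xi)$ on $(0,\infty)$ is log-concave. Its derivative vanishes at $r=s$, so its maximum is attained there. Its mean is
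$$\sum_{j=0}^N\frac1{\xi+a_j}\le\frac{N+1}{\xi}.$$
By Markov's inequality, at least half of its mass lies in $[0,2(N+1)/\xi]$. Its maximum is therefore at least $\xi/(4(N+1))$, which means that
$$\xi\,e^{\xi s}\,\widehat w(\xi)\le4(N+1)\,w(s).\tag{7}$$

**Step 4: an integral estimate.** For $z=\xi+iy$, let
$$W(y)=\frac{|z\widehat w(z)|}{\xi\widehat w(\xi)}=\prod_{j=1}^N\Big(1+\frac{y^2}{(\xi+a_j)^2}\Big)^{-1/2}\le1.$$
We claim that
$$\int_{\mathbb R}|\Omega(\xi+iy)|\,W(y)\,dy\le6N.\tag{8}$$

Put $r=|z|/60$. A factor of $\Omega(z)$ with $j\le r$ has modulus at most $2r/j$, so the product of these factors is at most $e^{2r}$. A factor with $j>r$ has modulus at most $\exp\big(-\frac{\xi}{60j}+\frac{r^2}{2j^2}\big)$. Since $\sum_{j>r}j^{-2}\le2/r$,
$$|\Omega(z)|\le\exp\Big(3r-\frac\xi{60}\sum_{r<j\le M}\frac1j\Big).\tag{9}$$
We distinguish three ranges of $y$.

*Range $|y|\le\xi$.* Here $r\le2\xi/60$. By (6) and $M+1>N/60$,
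$$\frac{r+1}{M+1}\le\frac1{1000}+\frac{60}N\le\frac1{500}<e^{-6}.$$
The sum in (9) is at least $\log\frac{M+1}{r+1}\ge6$. Thus $|\Omega(z)|W(y)\le1$.

*Range $\xi<|y|\le N$.* Here $r\le|y|/30$, so (9) gives $|\Omega(z)|\le e^{|y|/10}$. For each $j\le|y|$, the assumption $a_j\le j$ gives $\xi+a_j\le2|y|$. The corresponding factor of $W$ is at most $(5/4)^{-1/2}\le e^{-1/10}$. Thus $|\Omega(z)|W(y)\le e^{1/10}\le2$.

*Range $|y|>N$.* Put $v=|y|/N$. For $j\le M$ we have $1+r/j\le|y|/(20j)$, so
$$|\Omega(z)|\le v^M\frac{(N/20)^M}{M!}\le v^Me^{N/20}.$$
Also $\xi+a_j\le2N$ and $1+v^2/4\ge\max\{5/4,v\}$. Therefore
$$W(y)\le(5/4)^{-N/4}v^{-N/4}\le e^{-N/20}v^{-N/4}.$$
Thus $|\Omega(z)|W(y)\le v^{M-N/4}\le v^{-2}$.

The first two ranges together contribute at most $4N$ to (8), and the third contributes at most $2N$.

**Step 5: inversion.** The transform of $E_t$ is $O(|z|^{-2})$, so we may invert it along $\operatorname{Re}z=\xi$. By (5), (8) and (7),
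$$|E_t(s)|\le\frac{\xi e^{\xi s}\widehat w(\xi)}{2\pi t}\Big(\frac\ell M\Big)^\ell\cdot6N\le\frac{4N(N+1)}t\Big(\frac\ell M\Big)^\ell w(s).$$
Since $t\ge120$, the proposition follows. $\square$

### A.4 Proof of Proposition 4.4

**Part (i).** Let $\Phi(s)$ be the multiple of $(\sin(s/4)/s)^4$ with integral one. It is nonnegative, has a finite first absolute moment, and has Fourier transform supported in $[-1,1]$.

Let $G$ be the convolution of $g$ with $D\Phi(D\,\cdot)$. Then
$$G\in\mathcal B_D,\qquad\|G'\|\le\operatorname{Lip}(g),\qquad\|g-G\|\le C\operatorname{Lip}(g)/D.$$
Take $p=\Pi G$ and apply Proposition 4.2.

**Part (ii).** If $m$ is below any fixed absolute threshold, take $Q=e^{-\mu s}$ and $P=h(0)Q$. We may therefore assume that $m$ is large.

*Selecting the exponents.* Write $\Gamma=\{\gamma_1<\dots<\gamma_m\}$, and choose $i$ maximizing $\gamma_i-i/960$. Comparison with the index $1$ gives
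$$i-1\le960(\gamma_i-\gamma_1)\le m/2.$$
Put $N=m-i\ge m/2-1$ and
$$a_j=960(\gamma_{i+j}-\gamma_i)\qquad(0\le j\le N).$$
Maximality gives $a_j\le j$, so Proposition 4.3 applies.

*The denominator.* Put $\sigma=2000+s/960$ and $Q(s)=e^{-\gamma_is}w(\sigma)$. Both $Q$ and the functions $e^{-\gamma_is}\psi_k(\sigma)$ belong to $\mathcal E(\Gamma)$. Since $w$ is positive and increasing and $\gamma_i\le\mu$, the function $e^{\mu s}Q(s)$ is positive and nondecreasing.

Let $u=e^{-s/2}$ and $A=e^{480\cdot2000}$, so that $u^k=A^ke^{-480k\sigma}$. For $k\ge1$, Proposition 4.3 with $\ell=4k$ gives $P_k\in\mathcal E(\Gamma)$ such that
$$\Big|u^k-\frac{P_k(s)}{Q(s)}\Big|\le N^2A^k\Big(\frac{4k}M\Big)^{4k}\qquad(s\ge0).\tag{10}$$

*The numerator.* Let $d=\lfloor M/(512eA)\rfloor$. For large $m$, we have $d\ge1$ and $d\ge m/C$. Apply $J_d$ to the function $h(|u|)-h(0)$ on $[-1,1]$, and write the result as $\sum_{k=0}^dh_ku^k$. By (F2), this polynomial is bounded by $C\operatorname{Lip}(h)$. By (F3),
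$$|h_k|\le C\operatorname{Lip}(h)\,(ed/k)^k\qquad(k\ge1).$$

Define
$$P=(h(0)+h_0)\,Q+\sum_{k=1}^dh_kP_k,$$
which is linear in $h$. By (F2) and (10),
$$\Big|h(u)-\frac PQ\Big|\le C\operatorname{Lip}(h)\left[\frac1d+N^2\sum_{k=1}^d\Big(\frac{256eAd}{M}\Big)^k\Big(\frac kM\Big)^{3k}\right].$$
The first factor in each summand is at most $2^{-k}$, and the second is at most $(k/M)^3$. The bracket is therefore at most $1/d+CN^2/M^3\le C/m$. $\square$

### A.5 Proof of the Jackson-type rate, Theorem 4.5

By Section 3, it suffices to construct a linear approximation with error $C\operatorname{Lip}(f)/n$. All choices of exponents, intervals and denominators below are independent of $f$, and all numerators are linear in $f$. In the estimates we may therefore assume $\operatorname{Lip}(f)\le1$. Then $g(s)=f(e^{-s})$ satisfies
$$|g(s)-g(s')|\le|e^{-s}-e^{-s'}|.\tag{11}$$

For $n<3$, use the constant approximant $f(0)$. Otherwise, discard fewer than two thirds of the exponents so that $n=3^J$. Order the remaining ones as $\lambda_1<\dots<\lambda_n$.

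**Step 1: stages.** For $1\le i\le J$, put $m_i=n/3^i$, $\Delta_i=m_i/9600$, and
$$A_i=\{\lambda_j:2m_i<j\le3m_i\},\qquad B_i=\{\lambda_j:m_i<j\le2m_i\}.$$
Let $\nu$ be the first index for which $\Delta_\nu<1$ or $\operatorname{diam}B_\nu\le5\Delta_\nu$. It exists because $m_J=1$.

For $i<\nu$, we have $\Delta_i\ge1$ and $\operatorname{diam}B_i>5\Delta_i$. The set $B_i$ lies between $A_i$ and $A_{i+1}\cup B_{i+1}$. Hence
$$\min A_i-\max(A_{i+1}\cup B_{i+1})>5\Delta_i\qquad(i<\nu).\tag{12}$$

If $\Delta_\nu<1$, let $\Gamma_*$ consist of one element of $B_\nu$. Otherwise let $\Gamma_*=B_\nu$. In both cases $\Gamma_*$ satisfies the hypothesis of Proposition 4.4(ii), and $|\Gamma_*|\ge\Delta_\nu$.

If $\nu=1$, that proposition applied to $h(u)=f(u^2)$ completes the proof. Assume from now on that $\nu\ge2$.

**Step 2: groups and intervals.** For each $i<\nu$, partition $\mathbb R$ into the windows $[k\Delta_i,(k+1)\Delta_i)$. Choose a residue class of $k$ modulo $6$ whose windows contain at least $m_i/6$ elements of $A_i$. The nonempty intersections of these windows with $A_i$ are the groups of stage $i$. Each has diameter at most $\Delta_i$, and any two are at distance at least $5\Delta_i$.

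List the groups of all stages in decreasing order of their exponents as $\Gamma_1,\dots,\Gamma_q$. If $\Gamma_\alpha$ belongs to stage $i$, put $D_\alpha=\Delta_i$. Set $\Gamma_{q+1}=\Gamma_*$ and $D_{q+1}=D_q$, and let $\mu_\alpha=\max\Gamma_\alpha$.

The $D_\alpha$ are nonincreasing and at least $1$. The separation of the windows and (12) give $\mu_\alpha-\mu_{\alpha+1}\ge5D_\alpha$ for all $\alpha\le q$.

Define $b_0=0$ and
$$b_\alpha=b_{\alpha-1}+\frac{|\Gamma_\alpha|}{4D_\alpha}\qquad(1\le\alpha\le q),$$
and let $I_\alpha$ be the intervals of Proposition 4.1. The intervals of stage $i$ have total length at least $m_i/(24\Delta_i)\ge3$. Thus $b_{\alpha-1}\ge3(i-1)$ for a group of stage $i$, and $b_q\ge3(\nu-1)$. Since $e^{3/2}>3$, it follows that
$$\frac{e^{-b_{\alpha-1}}}{D_\alpha}\le\frac{28800}n\quad(1\le\alpha\le q+1),\qquad\frac{e^{-b_q/2}}{|\Gamma_*|}\le\frac{28800}n.\tag{13}$$

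**Step 3: value functions.** For $1\le\alpha\le q+1$, define on $\mathbb R$
$$g_\alpha(s)=g(\max\{s,b_{\alpha-1}\}).$$
It is bounded, and $\operatorname{Lip}(g_\alpha)\le e^{-b_{\alpha-1}}$. It equals $g$ for $s\ge b_{\alpha-1}$.

For $0\le s<b_{\alpha-1}$, put $r=b_{\alpha-1}-s=\operatorname{dist}(s,I_\alpha)$. Since $D_\alpha\ge1$, convexity gives $e^r-1\le e^{D_\alpha r}/D_\alpha$. By (11) and (13),
$$|g(s)-g_\alpha(s)|\le e^{-b_{\alpha-1}}(e^r-1)\le\frac Cn\,e^{D_\alpha\operatorname{dist}(s,I_\alpha)}.\tag{14}$$

For $\alpha\le q$, apply Proposition 4.4(i) to $g_\alpha$, $\Gamma_\alpha$ and $I_\alpha$. By (13) and (14), the resulting $p_\alpha\in\mathcal E(\Gamma_\alpha-\mu_\alpha)$ satisfies (2) with $\eta=C/n$.

For the last group, we have $g_{q+1}(s)=h(e^{-s/2})$, where
$$h(u)=f\big(\min\{u,e^{-b_q/2}\}^2\big),\qquad\operatorname{Lip}(h)\le2e^{-b_q/2}.$$
Proposition 4.4(ii) and (13) give $P_{q+1},Q_{q+1}\in\mathcal E(\Gamma_*)$ such that $p_{q+1}=P_{q+1}/Q_{q+1}$ is within $C/n$ of $g_{q+1}$ on $[0,\infty)$. By (14), $p_{q+1}$ also satisfies (2) with $\eta=C/n$.

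**Step 4: assembly.** All hypotheses of Proposition 4.1 now hold. The functions
$$Q=\sum_\alpha c_\alpha Q_\alpha,\qquad P=\sum_\alpha c_\alpha Q_\alpha p_\alpha$$
belong to $\mathcal E(\Lambda)$. On $[0,\infty)$ they satisfy $Q>0$ and $|g-P/Q|\le C/n$. Substituting $s=-\log x$ proves the theorem. $\square$

### A.6 Proof of Corollary 4.6

Let $S_i$ be the operator $f\mapsto Tf/Q$ of Theorem 4.5 for $\Lambda_i$. It has finite rank on $C[0,1]$ and norm at most $1+2C_0$. It acts on the $i$-th variable of $C([0,1]^d)$ with the same norm bound, and $\|f-S_if\|\le C_0\,\omega_i(f,1/n_i)$.

The function $S_1\cdots S_df$ is a quotient of the required form, whose denominator is the product of the $d$ univariate denominators. The error bound follows from
$$f-S_1\cdots S_df=\sum_{i=1}^dS_1\cdots S_{i-1}(f-S_if).\qquad\square$$

## Appendix B. Proofs for Section 6

### B.1 Proof of Proposition 6.1

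**Part (i).** Let $x_j=j/(n+1)$ for $1\le j\le n+1$. Choose a $1$-Lipschitz $f$ with $f(x_j)=(-1)^j/(2n+2)$. If $\|f-P/Q\|<1/(2n+2)$, then $P$ alternates in sign at these points and has at least $n$ positive zeros. By Descartes' rule of signs for real exponents, a nonzero element of $\mathcal M(\Lambda)$ has at most $n-1$ positive zeros. This is a contradiction.

**Part (ii).** Take $\Lambda=\{0,H,\dots,(n-1)H\}$. We let $H\to\infty$ with $n$ fixed. Suppose $R\in\mathcal R(\Lambda)$ has error $\varepsilon\le1/6$, since otherwise there is nothing to prove. Then $1/5\le R(e^{-s})\le7/6$ for $0\le s\le1$. We can write
$$R(e^{-s})=c\prod_i(e^{-Hs}-z_i)^{\pm1}$$
with at most $2n-2$ complex numbers $z_i$.

Divide $[0,1]$ into $2n$ equal intervals. One of them has none of the points $-H^{-1}\log|z_i|$, $z_i\ne0$, in its interior. Let $I$ be its middle third, which has length $1/(6n)$.

Throughout $I$, each expression $e^{-Hs}-z_i$ equals one fixed choice of $-z_i$ or $e^{-Hs}$, up to relative error $e^{-H/(6n)}$. Hence
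$$R(e^{-s})=c'e^{-kHs}(1+o(1))\qquad(s\in I)$$
for some integer $k$, where $o(1)$ is uniform in $R$ and $s$.

For large $H$, the upper and lower bounds on $R$ force $k=0$. The oscillation of $R(e^{-s})$ on $I$ is then $o(1)$, while that of $e^{-s}$ is at least $1/(6en)$. Therefore $\varepsilon\ge1/(12en)-o(1)$, which exceeds $1/(40n)$ for large $H$. $\square$

### B.2 Proof of Proposition 6.2

Take $\Lambda=\{0,\delta,\dots,(n-1)\delta\}$. Then $P$ and $Q$ are polynomials of degree less than $n$ in $y=x^\delta$. Normalize them so that $Q(1)=1$. Since $Q$ has nonnegative coefficients, $y^{n-1}\le Q(y)\le1$ on $[0,1]$.

We may assume that the error is at most $1$, so that $|P|\le2$ on $[0,1]$. A. Markov's inequality states that a polynomial $p$ of degree at most $n$ satisfies $\|p'\|\le2n^2\|p\|$ on $[0,1]$ [4]. Thus $|P'|\le4n^2$.

For $x\in[1/2,1]$, we have $y\in[2^{-\delta},1]$. As $\delta\to0$, the oscillation of $P/Q$ on this interval tends to zero, uniformly over all admissible $P$ and $Q$. The oscillation of $x$ is $1/2$. The error is therefore at least $1/4-o(1)$, which exceeds $1/5$ for small $\delta$. $\square$
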